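\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\operatorname{G}}
\newcommand{\Fh}{\widehat{\operatorname{F}}_n}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ytr}{\mathcal{Y}_{\mathrm{train}}}
\newcommand{\Yte}{\mathcal{Y}_{\mathrm{test}}}

\title{Can Operators Be Learned Beyond the Nyquist Frequency?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
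\maketitle

\begin{abstract}
Known guarantees for zero-shot super-resolution contain a term that is fixed by the training grid and does not shrink with more data. We ask whether more coarse samples can substitute for a finer grid when both inputs and outputs are aliased. For bounded Fourier multipliers and inputs with independent Fourier coefficients, the answer depends on the law of those coefficients. With Gaussian inputs, no sample size takes the learner beyond the training resolution $N$. With any other symmetric sub-Gaussian law, $n$ samples in dimension $d$ give an effective resolution of order at least $N(\log n/\log\log n)^{1/d}$, and the Laplace law gives $N(\log n)^{1/d}$. Under centered noise of unknown law, the first rate is minimax for two-component Gaussian mixtures, and no coefficient law improves on the second. A thin, explicit set of frequencies is necessarily lost. For self-adjoint operators in one dimension this set is empty, and a single grid point suffices for consistent learning.
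\end{abstract}

\section{Introduction}

A learned operator performs zero-shot super-resolution if it is trained on a coarse grid and remains accurate on a finer one \citep{li2021}. \citet{st2026} recently gave a theory of this phenomenon. They showed that it can fail without regularity, and that for $\alpha$-H\"older outputs the fine-grid error is bounded by a multiple of the coarse-grid error plus a term of order $N^{-2\alpha}$, where $N$ is the training resolution. This term does not depend on the sample size $n$, and they conclude that the training resolution is the bottleneck.

Interpolating the coarse predictions already achieves $N^{-2\alpha}$. We therefore ask for more: \emph{can additional samples on the same grid buy additional resolution, and at what price?} We study the harder of their two observation models, in which the training inputs are also seen only on the coarse grid. The ground truth is an arbitrary bounded Fourier multiplier, so its action on low frequencies says nothing about its action on high ones. Every observed Fourier coefficient is then a sum of infinitely many aliases, each with its own unknown multiplier.

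Our first result confirms the bottleneck for Gaussian random fields, the usual inputs in benchmarks. The minimax error has order $N^{-2\alpha}$ even with unlimited noiseless data.

Our main result is that the Gaussian law is exceptional. Keep the covariance of the inputs, but draw their Fourier coefficients from any other symmetric sub-Gaussian law, or from the Laplace law. An explicit estimator then separates the aliases. It misses only those frequencies that have an alias of exactly the same length, and we show that this loss is unavoidable. Its size $B_N$ is polynomially smaller than $N^{-2\alpha}$.

We then determine the price of resolution. For Laplace coefficients and noisy outputs, the minimax error has order
\[
\bigl(N(\log n)^{1/d}\bigr)^{-2\alpha}+B_N,
\]
uniformly in $N$, once $n$ exceeds a fixed power of $N$. No coefficient law does better. Thus refining the resolution by a factor $m$ is possible, and its cost is exponential in $m^d$.

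\section{Related Works}

The closest results are those of \citet{st2026}, described above, and of \citet{st2024}. The latter paper studies the same class of multipliers and the same grid observations, for arbitrary data distributions. Its upper and lower bounds for a least-squares estimator both contain a power of $1/N$ that persists as $n\to\infty$. We show that, for a fixed input model, whether such a term is necessary depends on more than the smoothness or the covariance of the inputs. \citet{dehoop2023} obtain rates for diagonal operators from fully resolved data, and \citet{chen2026} attain minimax rates for linear operators with a resolution that grows with $n$. Empirical failures beyond the training band are reported by \citet{fanaskov2022} and \citet{sakarvadia2025}.

Other ways of passing the Nyquist limit are known. \citet{ruderman1992} use a prior to estimate a single signal beyond it. \citet{vanharen2023} identify a transfer function from slowly sampled outputs, using finely sampled inputs and smoothness in frequency. \citet{bendory2020} super-resolve a signal from randomly shifted copies. Nearest in spirit, \citet{gong2015} use non-Gaussian innovations to identify a finite-dimensional autoregression from subsampled data.

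The principle that non-Gaussianity identifies linear structure is classical \citep{geary1942,reiersol1950,klr1973}. It underlies overcomplete independent component analysis \citep{eriksson2004,wang2024}. Our use of cumulants goes back to Geary, and derivatives of characteristic functions are used by \citet{goyal2014}. Lower bounds of exponential type for particular finite configurations of sources appear in \citet{anderson2014} and \citet{xiao2026}. Moment matching is also a standard lower-bound device \citep{wu2020}. Our problem has infinitely many sources, whose mixing directions may coincide and whose scales may be very close. Our contribution is the link to zero-shot super-resolution, together with matching rates that are uniform in the grid size.

\section{Problem Formulation}

The domain is the torus $[0,1)^d$. Fix $s>d/2$, and put $\alpha:=s-d/2$ and $\sigma_k:=|k|^{-s}$ for $k\in\Z^d\setminus\{0\}$. Throughout, $\rho$ is a symmetric law on $\mathbb R$ with variance one and a finite exponential moment of some positive order. Let $H$ be the set of frequencies whose first nonzero coordinate is positive. Draw $a_k,b_k\sim\rho$ independently for $k\in H$, and set $a_{-k}=a_k$ and $b_{-k}=-b_k$. The input $v\sim\mu$ and its image under the multiplier $\lambda$ are
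\[
v(y)=\sum_{k\ne0}\sigma_k\frac{a_k+\ii b_k}{\sqrt2}\,e^{2\pi\ii k\cdot y},
\qquad
\G_\lambda v(y)=\sum_{k\ne0}\lambda_k\sigma_k\frac{a_k+\ii b_k}{\sqrt2}\,e^{2\pi\ii k\cdot y}.
\]
The class $\Gcal_{\mathrm{all}}$ consists of all $\G_\lambda$ with $|\lambda_k|\le1$ and $\lambda_{-k}=\overline{\lambda_k}$. Its self-adjoint subclass $\Gcal_{\mathrm{sa}}$, in which $\lambda$ is real, contains the heat and Poisson solution operators. We write $\Gcal$ for either class.

By Kolmogorov's criterion, inputs and outputs are H\"older continuous of every order below $\min\{\alpha,1\}$. The mean energy of $v$ above frequency $M$ has order $M^{-2\alpha}$. We therefore read an error term $M^{-2\alpha}$ as an \emph{effective resolution} $M$.

The learner knows $\mu$. On the grid $\Ytr=\{0,\frac1N,\ldots,\frac{N-1}N\}^d$, it observes $n$ independent copies of
\[
\bigl(v(y),\ \G v(y)+\eta(y)\bigr)_{y\in\Ytr},
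\qquad\text{where}\quad \E[\eta(y)\mid v]=0,\quad \E\,\eta(y)^4\le1 .
\]
The conditional law of $\eta$ given $v$ is otherwise unknown. The estimator $\Fh$ may be any map, linear or not. As in \citet{st2026}, its error on a finite test grid is
\[
\Ecal_\mu(\Fh,\G,\Yte):=\E_{v\sim\mu}\Bigl[\frac1{|\Yte|}\sum_{y\in\Yte}\bigl(\Fh(v)(y)-\G v(y)\bigr)^2\Bigr].
\]
The test input is fully available here, and Section~\ref{sec:discrete} removes this assumption. The minimax risk is
\[
R_{n,N}:=\inf_{\Fh}\ \sup_{\G\in\Gcal,\ \eta}\ \E\,\Ecal_\mu(\Fh,\G,\Yte),
\]
and $R^0_{n,N}\le R_{n,N}$ is the same quantity with $\eta=0$.

All results hold for every $\Yte$, every $N\ge1$ and every $n\ge\max\{N^{3s},n_0\}$. The constants $n_0,c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $s$ and $\rho$.

\subsection{Aliases and Bragg Frequencies}

Frequencies $k$ and $k'$ are \emph{aliases} if $k-k'\in N\Z^d$. Aliases of equal length enter the observed input in exactly the same way. They lie on the hyperplanes known in crystallography as Bragg planes.

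\begin{definition}
A frequency $k\neq0$ is a \emph{Bragg frequency} if it has an alias $k'$ with $|k'|=|k|$, where we require $k'\ne k$ for $\Gcal_{\mathrm{all}}$ and $k'\ne\pm k$ for $\Gcal_{\mathrm{sa}}$. We denote their set by $\Bcal$ and put $B_N:=\sum_{k\in\Bcal}\sigma_k^2$.
\end{definition}

\begin{proposition}\label{prop:bragg}
We have $B_N\lesssim N^{-2\alpha-\gamma}$ with $\gamma=\min\{1,2\alpha/d\}$. If $d=1$ and $\Gcal=\Gcal_{\mathrm{sa}}$, then $B_N=0$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:geometry}.

\section{Gaussian Inputs: An Impossibility Result}

\begin{theorem}[No Gain from Gaussian Samples]\label{thm:gauss}
If $\rho$ is Gaussian, then
\[
R^0_{n,N}\asymp R_{n,N}\asymp N^{-2\alpha}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:gauss}. A multiplier supported on high frequencies can be balanced so that its coarse output is uncorrelated with the coarse input. For Gaussian inputs the two are then independent, and the data do not reveal the sign of the operator.

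\section{Super-Resolution from Non-Gaussian Inputs}

For other laws, uncorrelated variables need not be independent. The remaining dependence turns out to determine the multiplier at every frequency outside $\Bcal$.

\begin{theorem}[Learning Beyond the Nyquist Frequency]\label{thm:upper}
The following bounds hold.
\begin{itemize}
\item[\emph{(i)}] If $\rho$ is sub-Gaussian and not Gaussian, then
\[
R_{n,N}\lesssim N^{-2\alpha}\Bigl(\frac{\log\log n}{\log n}\Bigr)^{2\alpha/d}+B_N .
\]
\item[\emph{(ii)}] If $\rho$ is the Laplace law, then
\[
R_{n,N}\lesssim N^{-2\alpha}(\log n)^{-2\alpha/d}+B_N .
\]
\end{itemize}
Both are attained by a multiplier in $\Gcal_{\mathrm{all}}$ with finitely many nonzero modes.
\end{theorem}

Part (i) covers uniform coefficients, random signs, and Gaussians truncated at any level. Combining it with Theorem~\ref{thm:gauss} and Proposition~\ref{prop:bragg} gives a dichotomy.

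\begin{corollary}
Let $d=1$, let $\Gcal=\Gcal_{\mathrm{sa}}$, and let $\rho$ be sub-Gaussian. For every fixed $N$, including $N=1$, we have $R_{n,N}\to0$ as $n\to\infty$ if and only if $\rho$ is not Gaussian.
\end{corollary}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, along the following lines. For each set of aliases, the discrete Fourier transform reveals $Z=\sum_l\sigma_la_l$ and a noisy version $W$ of $\sum_l\lambda_l\sigma_la_l$. We construct a function $f_k$ such that $f_k(Z)$ is correlated with $a_k$ and almost uncorrelated with every other $a_l$. Averaging $Wf_k(Z)$ then estimates $\lambda_k$. Separating $J$ aliases in this way multiplies the variance by $e^{CJ\log J}$ in case (i) and by $e^{CJ}$ in case (ii).

The main difficulty is that, for $d\ge2$, two aliases may have nearly equal lengths. A worst-case gap estimate would lose the sharp rate. Instead, we bound the product of all the gaps on average over $k$.

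\section{The Price of Resolution: Lower Bounds}

We say that $\rho$ has a \emph{Gaussian component} if it is the convolution of some law with a nondegenerate Gaussian.

\begin{theorem}[Limits of Super-Resolution]\label{thm:lower}
For every $\rho$, the following bounds hold.
\begin{itemize}
\item[\emph{(i)}] $R^0_{n,N}\gtrsim B_N$.
\item[\emph{(ii)}] $R_{n,N}\gtrsim N^{-2\alpha}(\log n)^{-2\alpha/d}$.
\item[\emph{(iii)}] If $\rho$ has a Gaussian component, then $R_{n,N}\gtrsim N^{-2\alpha}(\log\log n/\log n)^{2\alpha/d}$.
\item[\emph{(iv)}] $R^0_{n,N}\gtrsim (N\log n\,\log\log n)^{-2\alpha}$.
\end{itemize}
\end{theorem}

\begin{corollary}[Minimax Rates]\label{cor:rates}
We have $R_{n,N}\asymp (NL_n^{1/d})^{-2\alpha}+B_N$, where
\[
L_n=\begin{cases}
1&\text{if $\rho$ is Gaussian},\\
\log n/\log\log n&\text{if $\rho$ is sub-Gaussian, not Gaussian, and has a Gaussian component},\\
\log n&\text{if $\rho$ is the Laplace law}.
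\end{cases}
\]
\end{corollary}

The second case includes equal mixtures of two Gaussians with opposite nonzero means and a common variance. By Proposition~\ref{prop:bragg}, the term $B_N$ can be dropped whenever $\log n\le N^{\min\{1,\,d/(2\alpha)\}}$.

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. For (ii) and (iii), we build a multiplier whose output has almost zero conditional mean given the coarse input, so that it can pass for noise. For (iv), we use a multiplier whose sign alternates along the aliases, and show that the full law of the data barely changes when it is negated.

\medskip
\noindent\textbf{On the role of noise.} Parts (ii) and (iii) use the fact that the noise law is unknown and may depend on the input. For noiseless data our bounds do not match. With Laplace inputs, they place the gain in resolution between $(\log n)^{1/d}$ and $\log n\,\log\log n$. This is tight up to a factor $\log\log n$ when $d=1$, and it excludes a gain polynomial in $n$ in every dimension.

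\section{When Test Inputs Are Also Discrete}\label{sec:discrete}

\begin{corollary}\label{cor:discrete}
Suppose that the test input is observed, and the prediction is evaluated, on the uniform grid of resolution $mN$. Then the bounds of Theorem~\ref{thm:upper} hold with the additional term $(mN)^{-2\alpha}$, and all our lower bounds remain valid.
\end{corollary}

The proof is at the end of Appendix~\ref{app:upper}. Suppose that the inputs are Laplace and $B_N\lesssim(mN)^{-2\alpha}$. Within our range of $n$, an error of order $(mN)^{-2\alpha}$ is then attainable from noisy data at resolution $N$ exactly when $\log n\gtrsim m^d$.

\section{Discussion and Future Work}

Aliased data can determine how an operator acts on frequencies that the grid cannot represent. Two input distributions with the same covariance can differ completely in this respect, so H\"older or Sobolev regularity alone cannot characterize zero-shot super-resolution. The gain is only logarithmic in $n$, which is consistent with the negative experiments of \citet{sakarvadia2025}. Our estimators use the known input law and the independence of its coefficients. We make no claim that standard training of a neural operator finds them.

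The sharp noiseless rate remains open, as does the choice between $\log n$ and $\log n/\log\log n$, or a rate in between, for bounded laws such as the uniform one. It would also be useful to know whether the same rates are attainable when $\mu$ must be learned from the coarse data.

\appendix

\section{Preliminaries}

Write $p:=s/d>1/2$ and $\|\lambda\|_\sigma^2:=\sum_k\sigma_k^2|\lambda_k|^2$. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm. At each point, $\G_\lambda v(y)$ is a series of independent centered terms, so
\begin{equation}\label{eq:norm}
\|\G_\lambda v(y)\|_2=\|\lambda\|_\sigma,\qquad \|\G_\lambda v(y)\|_4\le C\|\lambda\|_\sigma .
\end{equation}
In particular, $\Ecal_\mu(\G_\lambda,\G_{\lambda'},\Yte)=\|\lambda-\lambda'\|_\sigma^2$ for every test grid.

\medskip
\noindent\textbf{Lists of aliases.} Choose one coset $\Gamma$ of $N\Z^d$ from each pair $\{\Gamma,-\Gamma\}$. Its \emph{list} is $I=\Gamma$ if $\Gamma\ne-\Gamma$. Otherwise it is $I=\Gamma\cap H$, and we call it \emph{self-conjugate}. There are between $N^d/2$ and $N^d$ lists, and together they contain exactly one of $\pm k$ for each $k\ne0$. Since $\rho$ is symmetric, the listed variables $a_l,b_l$ are i.i.d.\ with law $\rho$.

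Enumerate a list as $l_0,l_1,\ldots$ by increasing length. Its points are $N$-separated, so $|l_1|\ge N/2$. Counting points in balls gives $|l_i|\asymp Ni^{1/d}$ for $i\ge1$. Hence
\begin{equation}\label{eq:list}
\sigma_{l_i}\asymp N^{-s}i^{-p}\quad(i\ge1),\qquad
\sigma_{l_0}\ge cN^{-s},\qquad
\sum_{i\ge1}\sigma_{l_i}^2\le CN^{-2s}.
\end{equation}

Put $Z_I=\sum_{l\in I}\sigma_la_l$ and $Z_I'=\sum_{l\in I}\sigma_lb_l$. The discrete Fourier coefficient $N^{-d}\sum_{y\in\Ytr}v(y)e^{-2\pi\ii l_0\cdot y}$ equals $\sqrt2Z_I$ if $I$ is self-conjugate, and $(Z_I+\ii Z_I')/\sqrt2$ otherwise. Observing $v$ on the grid is thus equivalent to observing every $Z_I$, together with $Z_I'$ for the lists that are not self-conjugate.

Let $W_I$ be the corresponding coefficient of the observed output, divided by $\sqrt2$ in the first case and multiplied by $\sqrt2$ in the second. By \eqref{eq:norm}, $\|W_I\|_4\le C$. The noise and the $b_l$ are centered given the $a_l$. So if $\lambda$ is real or $I$ is not self-conjugate, then for square-integrable $f(Z_I)$,
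\begin{equation}\label{eq:moment}
\E[W_If(Z_I)]=\sum_{l\in I}\lambda_l\,\E[\sigma_la_lf(Z_I)].
\end{equation}
For real $\lambda$, put $Y_I=\sum_{l\in I}\lambda_l\sigma_la_l$ and $Y_I'=\sum_{l\in I}\lambda_l\sigma_lb_l$. Then, for $y\in\Ytr$,
\begin{equation}\label{eq:output}
\G_\lambda v(y)=\sqrt2\sum_I\bigl(Y_I\cos(2\pi l_0\cdot y)-Y_I'\sin(2\pi l_0\cdot y)\bigr),
\end{equation}
where $l_0$ depends on $I$, and the sine vanishes for self-conjugate lists.

We use Le Cam's method in the following form.

\begin{lemma}\label{lem:lecam}
Suppose that two admissible models have operators $\G_\lambda$ and $\G_{\lambda'}$, and that their single-sample laws are within $1/(2n)$ in total variation. Then every estimator has risk at least $\|\lambda-\lambda'\|_\sigma^2/8$ in one of them.
\end{lemma}

\begin{proof}
By \eqref{eq:norm}, the errors of any map against the two operators sum to at least $\|\lambda-\lambda'\|_\sigma^2/2$. Integrate this against the minimum of the two $n$-sample laws, which has mass at least $1/2$.
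\end{proof}

\section{Geometry of Aliases and Proof of Proposition~\ref{prop:bragg}}\label{app:geometry}

For $r\in\{\frac12,1,2,4,\ldots\}$, the \emph{$r$-shell} is $\{k:rN/2<|k|\le rN\}$. It lies in the cube $\Z^d\cap[-rN,rN]^d$, whose side contains between $rN$ and $4rN$ integers. A subset of the shell that fills a fraction $\theta$ of this cube has $\sum\sigma_k^2\le C\theta(rN)^{-2\alpha}$.

\begin{proof}[Proof of Proposition~\ref{prop:bragg}]
A Bragg frequency has $|k|\ge N/2$, so it lies in some $r$-shell. It satisfies $2k\cdot h+N|h|^2=0$ for some $h\in\Z^d$ with $0<|h|\le2r$. There are at most $Cr^d$ such hyperplanes, and each contains at most a fraction $1/(rN)$ of the cube. The Bragg fraction is therefore at most $C\min\{1,r^{d-1}/N\}\le C(r^{d-1}/N)^\gamma$. The sum over $r$ converges because $(d-1)\gamma<2\alpha$. Finally, for $d=1$, $|k'|=|k|$ forces $k'=\pm k$.
\end{proof}

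If $k\in I\setminus\Bcal$, then no other element of $I$ has the length of $k$. Moreover, \eqref{eq:moment} applies to $I$, because for $\Gcal_{\mathrm{all}}$ the self-conjugate lists lie inside $\Bcal$. Define
\[
D_k:=\sum_{l\in I\setminus\{k\}}\log\frac{\sigma_k^2+\sigma_l^2}{|\sigma_k^2-\sigma_l^2|}.
\]
For an integer $J$, we call $k\in I\setminus\Bcal$ \emph{$J$-good} if
\[
|k|\le NJ^{1/d},\qquad |k|\le J^{2s/d^2}|l_0|,\qquad D_k\le J .
\]

\begin{lemma}\label{lem:good}
For $J$ larger than a constant, the listed frequencies outside $\Bcal$ that are not $J$-good satisfy $\sum\sigma_k^2\le CN^{-2\alpha}J^{-2\alpha/d}$.
\end{lemma}

\begin{proof}
Those violating the first condition contribute at most $C(NJ^{1/d})^{-2\alpha}$. If the first holds and the second fails, then $k\ne l_0$ and $0<|l_0|<NJ^{-2\alpha/d^2}$. At most $CN^dJ^{-2\alpha/d}$ lists have such an $l_0$, and each contributes at most $CN^{-2s}$ by \eqref{eq:list}.

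We turn to the third condition. Write $l=k+Nh$ and $u=|l|^2/|k|^2$. The corresponding term of $D_k$ is $\log\frac{1+u^s}{|1-u^s|}$. It is at most $Cu^{-s}$ for $u\ge9$, and always at most $C+\log^+\frac1{|1-u|}$. If $|k|\le N/4$, then $|l|\ge\frac34N|h|\ge3|k|$ for all $h\ne0$, so $D_k\le C\sum_{h\ne0}|h|^{-2s}\le J$.

Now let $k$ lie in the $r$-shell. For $|h|>4r$ we again have $|l|\ge\frac34N|h|\ge3|k|$, so these terms sum to at most $C\sum_{|h|>4r}(r/|h|)^{2s}\le Cr^d$. There remain $L\asymp r^d$ vectors with $0<|h|\le4r$. For them,
\[
|1-u|\ge\delta_h(k):=\frac{\bigl|2k\cdot h+N|h|^2\bigr|}{r^2N}.
\]
Let $T_h=\log^+(1/\delta_h)$ when $\delta_h>0$, and $T_h=0$ otherwise. Terms with $\delta_h=0$ do not occur in $D_k$, so $D_k\le Cr^d+\sum_{0<|h|\le4r}T_h(k)$.

Draw $k$ uniformly from the cube. Condition on all coordinates but one at which $h$ is largest in absolute value. The event $\delta_h\le\varepsilon$ confines that coordinate to an interval of length $\varepsilon r^2N/|h|_\infty$. Also, the numerator of $\delta_h$ is an integer, so $0<\delta_h\le\varepsilon$ is possible only if $\varepsilon\ge1/(r^2N)\ge(rN)^{-2}$. In that case,
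\[
\mathbb P(0<\delta_h\le\varepsilon)\le\min\Bigl\{1,\frac{\varepsilon r}{|h|_\infty}\Bigr\}+\frac1{rN}
\le\Bigl(1+\sqrt{r/|h|_\infty}\Bigr)\sqrt\varepsilon .
\]
Integrating the tail gives $\E e^{T_h/4}\le2+\sqrt{r/|h|_\infty}$. By convexity,
\[
\E\exp\Bigl(\frac1{4L}\sum_hT_h\Bigr)\le\frac1L\sum_{0<|h|\le4r}\Bigl(2+\sqrt{r/|h|_\infty}\Bigr)\le C .
\]
By Markov's inequality, the frequencies in the shell with $D_k>J$ fill at most a fraction $Ce^{-cJ/r^d}$ of the cube. Summing over dyadic $r$,
\[
\sum_r(rN)^{-2\alpha}e^{-cJ/r^d}\le CN^{-2\alpha}J^{-2\alpha/d}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

In each list, set $\lambda_{l_2}=1$, $\lambda_{l_1}=-\sigma_{l_2}^2/\sigma_{l_1}^2$, and $\lambda_l=0$ otherwise. Then $\E[Y_IZ_I]=0$, so the jointly Gaussian variables $Y_I$ and $Z_I$ are independent. The same holds for $Y_I'$ and $Z_I'$. By \eqref{eq:output}, the noiseless data have the same law under $\lambda$ and $-\lambda$. Since $\|\lambda\|_\sigma^2\ge cN^{d-2s}$, Lemma~\ref{lem:lecam} gives the lower bound.

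For the upper bound, estimate $\lambda_{l_0}$ by the sample mean of $W_IZ_I/\sigma_{l_0}^2$ whenever $l_0\notin\Bcal$. Estimate the other listed multipliers by zero, and extend by conjugate symmetry. By \eqref{eq:list} and \eqref{eq:moment}, the bias times $\sigma_{l_0}$ is at most $CN^{-s}$. The variance times $\sigma_{l_0}^2$ is at most $\|W_I\|_4^2\|Z_I/\sigma_{l_0}\|_4^2/n\le C/n$. The total risk is at most $CN^d(N^{-2s}+1/n)+B_N\lesssim N^{-2\alpha}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a $J$-good $k\in I$, with $J\ge2$. Write $Z=Z_I$ and $x_l=\sigma_l/\sigma_k$.

\begin{lemma}\label{lem:selector}
There is a real function $f_k$ such that
\[
\E[x_la_lf_k(Z)]=\mathbf 1\{l=k\}\quad\text{if }x_l>\tfrac14,
\qquad
\bigl|\E[x_la_lf_k(Z)]\bigr|\le2e^{-J}x_l^2\quad\text{if }x_l\le\tfrac14 .
\]
It satisfies $\|f_k(Z)\|_4\le e^{CJ\log J}$ in case (i) of Theorem~\ref{thm:upper}, and $\|f_k(Z)\|_4\le e^{CJ}$ in case (ii).
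\end{lemma}

Let $S$ be the set of distinct values $x_l>1/4$ with $l\ne k$, and let $x_*=x_{l_0}\geq 1$. Goodness and \eqref{eq:list} give
\begin{equation}\label{eq:S}
1\notin S,\qquad |S|\le CJ,\qquad \prod_{x\in S}\frac{1+x^2}{|1-x^2|}\le e^J,\qquad
x_*\le J^C,\qquad x_{l_i}\le C(J/i)^p\quad(i\ge1).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:selector} in case (i)}

\emph{Step 1: many cumulants are not small.} The function $M(z)=\E e^{za}$, $a\sim\rho$, is entire of order at most two. If it had no zeros, Hadamard's factorization theorem would make $\log M$ a quadratic polynomial, and $\rho$ would be Gaussian. Let $z_1,\ldots,z_{q_0}$ be its distinct zeros of least modulus $R$, with multiplicities $m_j$. Subtracting the corresponding poles shows that
\[
\frac{zM'(z)}{M(z)}=\sum_{r\ge1}c_rz^r,\qquad R^rc_r=-\sum_{j=1}^{q_0}m_j(R/z_j)^r+o(1).
\]
Any $q_0$ consecutive values of the last sum are obtained by applying a fixed invertible Vandermonde matrix to a vector with entries of modulus $m_j$. Hence, beyond some index, every $q_0$ consecutive integers include an $r$ with $|c_r|\ge cR^{-r}$. Choose $q=|S|+1$ such integers with
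\[
|S|+2J+2\le r_1<\cdots<r_q\le CJ .
\]

\emph{Step 2: isolating one power.} Put $y_l=x_l/x_*\le1$ and $U=Z/\sigma_{l_0}=\sum_ly_la_l$. By \eqref{eq:list}, $\sum_ly_l^2\le C$. So there is a constant $\varepsilon>0$ such that $M_U(z):=\prod_lM(y_lz)$ has modulus in $[\frac12,2]$ for $|z|\le4\varepsilon$. Define polynomials $A_r$ by
\[
\frac{ze^{zu}}{M_U(z)}=\sum_{r\ge1}A_r(u)z^r .
\]
Cauchy's estimate gives $|A_r(u)|\le2\varepsilon^{1-r}e^{\varepsilon|u|}$. Since $\E e^{4\varepsilon|U|}\le4$, we get $\|A_r(U)\|_4\le C^r$. By independence,
\[
\E\Bigl[y_la_l\frac{ze^{zU}}{M_U(z)}\Bigr]=\frac{y_lzM'(y_lz)}{M(y_lz)}.
\]
Comparing coefficients yields
\begin{equation}\label{eq:appell}
\E[x_la_lA_r(U)]=c_r\,x_*^{1-r}\,x_l^r .
\end{equation}

\emph{Step 3: interpolation.} Let $\Delta(t)=\det(t_j^{r_i})_{i,j\le q}$, where $t_1=t$ and $t_2,\ldots,t_q$ are the elements of $S$. The quotient of this determinant by the Vandermonde determinant is a Schur polynomial. It is nonzero, has nonnegative coefficients, and is divisible by $(t_1\cdots t_q)^{r_1}$ \citep[I.3 and I.5]{macdonald1995}. Thus
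\[
Q(t):=\frac{\Delta(t)}{\Delta(1)}=\sum_{i=1}^q\gamma_it^{r_i}=\frac{P(t)}{P(1)}\prod_{x\in S}\frac{t-x}{1-x},
\]
where $P\neq0$ has nonnegative coefficients and is divisible by $t^{r_1}$. Since $\frac{1+x}{|1-x|}\le2\frac{1+x^2}{|1-x^2|}$, \eqref{eq:S} gives
\[
|Q(t)|\le2^{|S|}e^J|t|^{r_1}\qquad\text{for complex }|t|\le1 .
\]
Consequently $|\gamma_i|\le2^{|S|}e^J$, and $|Q(t)|\le e^{-J}t^2$ on $[0,\frac14]$. Also, $Q(1)=1$ and $Q$ vanishes on $S$. Set
\[
f_k(Z):=\sum_{i=1}^q\frac{\gamma_i\,x_*^{r_i-1}}{c_{r_i}}A_{r_i}(U).
\]
By \eqref{eq:appell}, $\E[x_la_lf_k(Z)]=Q(x_l)$, as required. The norm bound follows from $r_q\le CJ$ and $x_*\le J^C$. \qed

\subsection{Proof of Lemma~\ref{lem:selector} in case (ii)}

The characteristic function of $\rho$ is $(1+t^2/2)^{-1}$. Hence $U=\sqrt2Z/\sigma_k$ has characteristic function $\Phi(t)=\prod_l(1+x_l^2t^2)^{-1}$. Differentiating the $l$-th factor gives
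\begin{equation}\label{eq:laplace}
\E\Bigl[x_la_l\,\frac{\sin(tU)}{\sqrt2\,t\,\Phi(t)}\Bigr]=\frac1{x_l^{-2}+t^2}\qquad(t>0).
\end{equation}
For $0<t\le1$, \eqref{eq:S} and $2p>1$ imply
\[
\log\frac1{\Phi(t)}\le\log(1+x_*^2)+J\int_0^\infty\log(1+Cu^{-2p})\,du\le CJ .
\]
Let $q=2|S|+J+1$ and $t_i=\sqrt{i/q}$. Expand in partial fractions
\[
Q(z):=\prod_{x\in S}\frac{z-x^{-2}}{1-x^{-2}}\ \prod_{i=1}^q\frac{1+t_i^2}{z+t_i^2}=\sum_{i=1}^q\frac{\gamma_i}{z+t_i^2}.
\]
Then $Q(1)=1$, and $Q(x^{-2})=0$ for $x\in S$. For $z\ge16$, \eqref{eq:S} gives
\[
|Q(z)|\le e^Jz^{|S|}(2/z)^q\le2(e/8)^J/z\le2e^{-J}/z .
\]
At $z=-t_i^2$, the product over $S$ has modulus at most $e^J$. The residues therefore satisfy
\[
\sum_i|\gamma_i|\le e^J2^q\sum_{i=1}^q\frac{q^{q-1}}{(i-1)!\,(q-i)!}\le e^J(4e)^q .
\]
Set $f_k(Z):=\sum_i\gamma_i\sin(t_iU)/(\sqrt2\,t_i\Phi(t_i))$. Then $|f_k|\le e^{CJ}$, and \eqref{eq:laplace} gives $\E[x_la_lf_k(Z)]=Q(x_l^{-2})$. \qed

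\subsection{The Estimator and Its Risk}

Take $J=\lfloor c\log n/\log\log n\rfloor$ in case (i) and $J=\lfloor c\log n\rfloor$ in case (ii), with $c$ so small that $\|f_k(Z)\|_4^2\le n^{1/6}$. For each $J$-good $k$, let $\tilde\lambda_k$ be the sample mean of $W_If_k(Z_I)/\sigma_k$. Let $\hat\lambda_k$ be its projection onto the closed unit disc, which can only reduce the error. Set the other listed estimates to zero, and extend by conjugate symmetry.

By \eqref{eq:list}, \eqref{eq:moment} and Lemma~\ref{lem:selector},
\[
\sigma_k\,|\E\tilde\lambda_k-\lambda_k|\le\frac{2e^{-J}}{\sigma_k}\sum_{i\ge1}\sigma_{l_i}^2\le CN^{-s}J^pe^{-J}.
\]
By Cauchy--Schwarz and $N^{2s}\le n^{2/3}$,
\[
\sigma_k^2\operatorname{Var}\tilde\lambda_k\le\frac{\|W_I\|_4^2\,\|f_k(Z_I)\|_4^2}{n}\le CN^{-2s}n^{-1/6}.
\]
There are at most $CN^dJ$ good frequencies. Lemma~\ref{lem:good} now yields
\[
\E\|\hat\lambda-\lambda\|_\sigma^2\le CN^{-2\alpha}J\bigl(J^{2p}e^{-2J}+n^{-1/6}\bigr)+CN^{-2\alpha}J^{-2\alpha/d}+B_N .
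\]
The second term dominates the first, and \eqref{eq:norm} finishes the proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Multiply the discrete Fourier coefficients of the test input by $\hat\lambda_k$ for $0<|k|_\infty<mN/2$, and discard the others. On the test grid, this prediction equals $\G_{\lambda^\#}v$ for an $mN$-periodic $\lambda^\#$ that is bounded by one and agrees with $\hat\lambda$ on that box. By \eqref{eq:norm}, its error is at most $\|\hat\lambda-\lambda\|_\sigma^2+4\sum_{|k|_\infty\ge mN/2}\sigma_k^2$. The lower bounds persist because we have only restricted the estimator.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\phi$ be the characteristic function of $\rho$. Fix $\varepsilon>0$ such that $\psi=\log\phi$ is analytic on a neighborhood of $|u|\le2\varepsilon$, with $|\psi'(u)|\le2|u|$ there and $\psi(u)\le-u^2/4$ for real $|u|\le2\varepsilon$.

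\begin{lemma}\label{lem:decay}
Fix $\beta,t_0,c_1,c_2>0$, and let $K\ge1$ and $t\ge t_0$. Suppose that real numbers $u_i$ satisfy $c_1t(K/i)^\beta\le|u_i|\le c_2t(K/i)^\beta$ for all $i\ge3K$ of one parity. Then $\prod_{i\ge3K}|\phi(u_i)|\le\exp(-cKt^{1/\beta})$, with $c>0$ independent of $K$ and $t$.
\end{lemma}

\begin{proof}
Choose $A$ with $At_0^{1/\beta}\ge4$ and $c_2A^{-\beta}\le\varepsilon$. At least $AKt^{1/\beta}/4$ indices of the given parity lie in $[AKt^{1/\beta},2AKt^{1/\beta}]$. Each has $c_1(2A)^{-\beta}\le|u_i|\le\varepsilon$, and so contributes a factor bounded away from one.
\end{proof}

\subsection{Proof of part (i)}

Group each list by length. In every group with at least two elements, form disjoint pairs covering at least two thirds of it. Assign the values $1$ and $-1$ to the members of each pair, and zero to all other listed frequencies. Swapping $(a_l,b_l)$ within every pair preserves $\mu$ and the coarse input, and negates the coarse output. Hence $\lambda$ and $-\lambda$ give the same data law.

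For $\Gcal_{\mathrm{all}}$, consider also the multiplier equal to $\ii$ on the self-conjugate lists and zero on the other lists. Negating the $b_l$ on those lists has the same effect. Every listed Bragg frequency lies in a group of size at least two or, for $\Gcal_{\mathrm{all}}$, in a self-conjugate list. So one of these multipliers has $\|\lambda\|_\sigma^2\ge B_N/3$, and Lemma~\ref{lem:lecam} applies. \qed

\subsection{Proof of parts (ii) and (iii)}

\emph{Step 1: the multiplier.} Let $K$ be a large even integer. In a given list, write $x_i=\sigma_{l_i}/\sigma_{l_K}$, so that $x_i\asymp(K/i)^p$ for $i\ge1$. Choose $(\lambda_{l_i})_{K<i\le2K}$ to be a vertex of the polytope
\[
|\lambda_{l_i}|\le1,\qquad\sum_{K<i\le2K}\lambda_{l_i}x_i^r=0\quad(1\le r\le K/2),
\]
and set the other entries to zero. At a vertex, at least $K/2$ entries equal $\pm1$. Doing this in every list gives, by \eqref{eq:list},
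\begin{equation}\label{eq:sep}
\|\lambda\|_\sigma^2\asymp N^{-2\alpha}K^{-2\alpha/d}.
\end{equation}

\emph{Step 2: its conditional mean is small.} Put $Z=Z_I/\sigma_{l_K}$, $Y=Y_I/\sigma_{l_K}$ and $F(t)=\E[Ye^{\ii tZ}]$. For $|t|\le\varepsilon$,
\[
F(t)=-\ii\,\E[e^{\ii tZ}]\sum_{K<i\le2K}\lambda_{l_i}x_i\psi'(x_it).
\]
The Taylor terms of $\psi'$ of degree below $K/2$ cancel in this sum. Since $x_i\le1$ there, Cauchy's estimate gives
\begin{equation}\label{eq:small}
|F(t)|\le CK\bigl(|t|/(2\varepsilon)\bigr)^{K/2}\qquad(|t|\le\varepsilon).
\end{equation}
For $|t|\ge\varepsilon$, independence and Lemma~\ref{lem:decay} give
\[
|F(t)|\le\sqrt K\prod_{i\ge3K}|\phi(x_it)|\le\sqrt K\exp(-cK|t|^{1/p}).
\]
Hence $\|F\|_{L^2(\mathbb R)}\le Ce^{-cK}$.

If $\rho$ has a Gaussian component, then also $|F(t)|\le\sqrt K|\phi(x_1t)|\le\sqrt K\exp(-cK^{2p}t^2)$. Use this bound for $|t|\ge K^{-(2p-1)/4}$, where $K^{2p}t^2\ge K^{p+1/2}$, and use \eqref{eq:small} for smaller $t$. Since $p>1/2$, we obtain $\|F\|_{L^2(\mathbb R)}\le Ce^{-cK\log K}$.

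We can thus arrange $\|F\|_{L^2(\mathbb R)}\le n^{-7}$, with $K\asymp\log n$ in part (ii) and $K\asymp\log n/\log\log n$ in part (iii). Now $F$ is the Fourier transform of the signed measure $A\mapsto\E[Y\mathbf 1\{Z\in A\}]$, whose total variation is $\E|\E[Y\mid Z]|$. Apply Plancherel and Cauchy--Schwarz on $[-T,T]$, and Cauchy--Schwarz and Chebyshev outside. With $T=n^5$ and $\|Z\|_2\le CN^sK^p$,
\[
\E\bigl|\E[Y\mid Z]\bigr|\le\sqrt{2T}\,\|F\|_{L^2(\mathbb R)}+\frac{\|Y\|_2\|Z\|_2}{T}\le n^{-4}.
\]
The same bound holds for the primed variables. Let $X$ be the restriction of $v$ to $\Ytr$, and let $g(y)=\E[\G_\lambda v(y)\mid X]$. By \eqref{eq:output}, independence across lists, and $N^d\le n$,
\begin{equation}\label{eq:g}
\sum_{y\in\Ytr}\E|g(y)|\le CN^{2d}n^{-4}\le Cn^{-2}.
\end{equation}

\emph{Step 3: two models.} Let the $\zeta(y)$ be independent $\mathcal N(0,1/16)$ variables, independent of everything else. The first model has operator $\G_\lambda$ and noise $\zeta$. The second has operator $0$ and noise
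\[
\eta=\G_\lambda\tilde v-g+\zeta,
\]
where $\tilde v$ is a conditionally independent copy of $v$ given $X$. Then $\E[\eta\mid v]=0$. Also $\|\eta(y)\|_4\le C\|\lambda\|_\sigma+\|\zeta(y)\|_4\le1$ for large $n$, by \eqref{eq:norm} and \eqref{eq:sep}. So both models are admissible.

Since $(X,\tilde v)$ has the law of $(X,v)$, the two data laws differ only by the shift $g$ in the mean of $\zeta$. By \eqref{eq:g}, their total variation distance is at most $Cn^{-2}\le1/(2n)$. Lemma~\ref{lem:lecam} and \eqref{eq:sep} give both claims. \qed

\subsection{Proof of part (iv)}

\emph{Step 1: the multiplier.} Let $K$ be a large integer, and put
\[
\omega=K/\log K,\qquad \chi(z)=\exp\bigl(-e^{(3K-z)/\omega}\bigr).
\]
For $j\in\{1,\ldots,N\}$ and $k'\in\Z^{d-1}$ with $|k'|\le NK$, consider the \emph{line} of frequencies $k(i)=(j+Ni,k')$, $i>K$. When $d=1$, omit $k'$. There are $\asymp N^dK^{d-1}$ lines. They are disjoint subsets of $H$, and each consists of aliases. Set $\lambda_{\pm k(i)}=(-1)^i\chi(i)$ on every line, and $\lambda=0$ elsewhere. Since $\chi(i)\in[1/e,1]$ for $i\ge3K$,
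\[
\|\lambda\|_\sigma^2\ge c(NK)^{-2\alpha}.
\]

Fix a line and let $x(z)=K^s\bigl((z+j/N)^2+|k'|^2/N^2\bigr)^{-s/2}$. Then $x(i)=(NK)^s\sigma_{k(i)}\asymp(K/i)^s$. Under $\pm\lambda$, the coefficients $a_{k(i)}$ enter the data only through $(Z,\pm Y)$, where
\[
Z=\sum_{i>K}x(i)\,a_{k(i)},\qquad Y=\sum_{i>K}(-1)^i\chi(i)\,x(i)\,a_{k(i)} .
\]
The $b_{k(i)}$ enter through an independent copy of this pair. The characteristic function of $(Z,\pm Y)$ is
\[
\Phi_\pm(t,u)=\prod_{i>K}\phi\bigl(x(i)(t\pm(-1)^i\chi(i)u)\bigr).
\]

\emph{Step 2: small arguments.} Let $\Omega=\{\operatorname{Re}z\ge K+\frac12,\ |\operatorname{Im}z|\le\omega\}$. On $\Omega$, the bracket defining $x$ has real part at least $(\operatorname{Re}z)^2/2$. So $x$ is analytic there and $|x(z)|\le C(K/\operatorname{Re}z)^s$. Since $\cos1>\frac12$, we have $|\chi|\le1$ on $\Omega$ and $|\chi|\le e^{-K/2}$ on its left edge. For a small constant $t_0$ and $|t|+|u|\le t_0$, the function
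\[
\Psi(z)=\psi\bigl(x(z)(t+\chi(z)u)\bigr)-\psi\bigl(x(z)(t-\chi(z)u)\bigr)
\]
is therefore analytic on $\Omega$, with $|\Psi|\le C|x|^2|\chi|$. Apply the residue theorem, closing the contour on the right at half-integers tending to infinity. This gives
\[
\log\Phi_+-\log\Phi_-=\sum_{i>K}(-1)^i\Psi(i)=\frac1{2\ii}\int_{\partial\Omega}\frac{\Psi(z)}{\sin\pi z}\,dz .
\]
On the left edge $|\sin\pi z|\ge1$, so that edge contributes at most $C\omega e^{-K/2}$. On the horizontal edges $|\sin\pi z|\ge\sinh\pi\omega$, so they contribute at most $CKe^{-\pi\omega}$, because $2s>1$. Both logarithms are real and nonpositive. Hence $|\Phi_+-\Phi_-|\le Ce^{-c\omega}$.

\emph{Step 3: large arguments and conclusion.} For each choice of sign, all $i\ge3K$ of one parity satisfy
\[
|t\pm(-1)^i\chi(i)u|=|t|+\chi(i)|u|\asymp|t|+|u| .
\]
Lemma~\ref{lem:decay} gives $|\Phi_\pm|\le\exp(-cK(|t|+|u|)^{1/s})$ when $|t|+|u|\ge t_0$. With Step 2, this shows that $\|\Phi_+-\Phi_-\|_{L^2(\mathbb R^2)}\le Ce^{-c\omega}$.

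Both $Y$ and $Z$ have variance at most $CK$. By Plancherel and Cauchy--Schwarz on $[-T,T]^2$, and Chebyshev outside, the laws of $(Z,\pm Y)$ are within $CTe^{-c\omega}+CK/T^2$ in total variation. Taking $T=e^{c\omega/2}$ and summing over the lines bounds the distance between the two single-sample laws by $CN^dK^{d-1}e^{-c'\omega}$. This is at most $1/(2n)$ for $K=\lceil C'\log n\,\log\log n\rceil$ with $C'$ large. Lemma~\ref{lem:lecam} completes the proof. \qed

\end{document}
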